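# Bernstein–von Mises Theorems and the Cost of Model Selection in Bayesian Principal Components for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when credible sets from Bayesian functional principal component analysis are confidence sets. The data are $n$ centered Gaussian curves, observed with Gaussian error on a common equispaced grid of $T$ points, with $T$ at most polynomial in $n$. The covariance function has Sobolev smoothness $s>1$ in the cosine basis. We use inverse Wishart priors with an unknown scale and random, truncated numbers of components and basis functions. We construct such a prior for which, with a suitable truncation, a Bernstein–von Mises theorem holds in the Hilbert–Schmidt norm once $T\gg n^{1/(2s)}\sqrt{\log n}$. Under eigenvalue separation, credible sets for the covariance function, eigenvalues and principal components then have exact asymptotic coverage and the same size as for fully observed curves. No prior satisfies this theorem uniformly when $T=O(n^{1/(2s)})$. For two standard constructions, in which the principal subspace is fixed or uniform given the selected dimensions, the threshold is instead $n^{1/s}\log n$. Above it, a suitable truncation gives the same theorem. Between $n^{1/(2s)}$ and this threshold, the worst-case coverage of the first principal component tends to zero for every diverging truncation.

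**Keywords:** principal components, functional data, Bernstein–von Mises theorem, model selection, Stein's method.

## 1 Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by the leading eigenfunctions of their covariance. A Bayesian treatment smooths the curves and estimates the components in one step. Its main attraction is that the uncertainty from smoothing and model selection is carried into the conclusions. Many priors have been proposed, including those of Behseta et al. (2005), Yang et al. (2016), Jauch et al. (2021) and Kowal and Canale (2023).

Suarez and Ghosal (2017) combined an inverse Wishart prior with priors on the number $J$ of basis functions and the number $K$ of components. They proved contraction at the rate $n^{-1/2}\log n$ when $J$, $K$ and the error variance are known and the truth lies in the resulting finite-dimensional model. This leaves open whether the posterior uncertainty is correct for a functional truth, and what the selection of $J$ and $K$ does to it.

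The frequentist benchmark is known. For smoothness $s$, estimators from $T$ noisy points per curve can match those from complete curves when $T\gg n^{1/(2s)}$. See Hall et al. (2006), Cai and Yuan (2011), Belhakem et al. (2025), Holzmann and Wilk (2026) and Yan and Yao (2026) for versions of this transition.

The closest Bayesian results concern covariance matrices of directly observed vectors. Gao and Zhou (2016) proved Bernstein–von Mises (BvM) theorems for functionals of well-conditioned matrices. Silin (2017) and Silin and Spokoiny (2018) treated functionals and spectral projectors under conjugate or locally flat priors. In FPCA the noise destroys conjugacy, the prior is a mixture of singular components, and the truth is on or near the boundary of the positive semidefinite cone. Moreover, infinite-dimensional BvM theorems typically need weak norms (Freedman, 1999; Castillo and Nickl, 2013), and random-dimension priors can bias even smooth functionals (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). We know of no BvM theorem for FPCA from noisy, discretely observed curves.

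In this paper we prove one, for centered Gaussian curves on a regular grid and cosine-Sobolev smoothness $s>1$. It holds in the Hilbert–Schmidt norm, under a prior on both $J$ and $K$, with unknown error variance and no assumption on the eigenvalues. With a suitable truncation of the prior, it requires a grid only a factor $\sqrt{\log n}$ beyond the information-theoretic limit. At the price of another such factor, the truncation need not depend on $s$.

We also show that the way the principal subspace is modeled matters. If it is fixed or uniformly distributed given $(J,K)$, the threshold for $T$ is exactly $n^{1/s}\log n$, so the required grid size is essentially squared. The reason is that weak components, when there are many of them, make each additional basis function expensive. The marginal likelihood then oversmooths the leading component. The remedy is to give the subspace a random number of small random rotations.

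Section 2 sets up the problem and Section 3 specifies the priors. Section 4 contains the results and their proofs. Section 5 discusses their scope.

## 2 Background

Let $X_1,\dots,X_n$ be independent centered Gaussian processes on $[0,1]$ with covariance function $\kappa_0$. We observe
$$Y_i(t)=X_i(t)+\varepsilon_i(t),\qquad t\in\mathcal T=\{(l-\tfrac12)/T:\ l=1,\dots,T\},$$
where the errors are independent $N(0,\sigma_0^2)$ variables and $\sigma_0>0$ is fixed and unknown. Throughout, $T\to\infty$ and $\log T=O(\log n)$.

Let $h_1=1$ and $h_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$. We identify a kernel $\sum\kappa_{jk}h_j\otimes h_k$ with its integral operator and with its coefficient matrix. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For $s>1$ and $R>0$, put
$$\mathcal K_s(R)=\Big\{\kappa\succeq0:\ \sum_{j,k}(j\vee k)^{2s}\kappa_{jk}^2\le R^2\Big\}.$$
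These kernels have absolutely summable coefficients, so they are continuous. Brownian motion is covered for every $s<3/2$.

Write $\lambda_k(\kappa)$ for the $k$th largest eigenvalue and $P_k(\kappa)=\phi_k\otimes\phi_k$ for the projector on a corresponding unit eigenfunction. Using projectors removes the sign ambiguity. Let $\mathcal K_s(R;k,g)$ be the subclass on which $\lambda_2\ge g$ and $\lambda_j-\lambda_{j+1}\ge g$ for $j\le k$.

Our benchmark is the sample covariance of the unobserved curves,
$$\tilde\kappa_n=n^{-1}\sum_{i=1}^nX_i\otimes X_i .$$
The limit law of $\sqrt n(\tilde\kappa_n-\kappa_0)$ is that of $\mathbb G_{\kappa_0}$ (Dauxois et al., 1982). Here $\mathbb G_\kappa$ denotes the centered Gaussian symmetric kernel with covariance operator $\mathcal C_\kappa:A\mapsto2\kappa A\kappa$.

Let $\mathcal W$ be the Wasserstein distance of order one with respect to $\|\cdot\|_F$. Uniform convergence over a class means convergence along every sequence of truths in it. Constants in $C$ and $\lesssim$ do not depend on $n$ or on the truth, and inequalities are asserted for large $n$.

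## 3 Model and Prior Specification

### 3.1 Model and Priors

Fix a truncation level $N=N_n<T$, and let $H$ be the $T\times N$ matrix of the values of $h_1,\dots,h_N$ on the grid. Given $K\le N$ and an $N\times K$ matrix $U$ with orthonormal columns, the model is
$$
\begin{aligned}
Y_i\mid\beta_i&\sim N_T(HU\beta_i,\sigma^2I), &\beta_i&\overset{iid}\sim N_K(0,\Phi),\\
\Phi^{-1}&\sim\mathrm{Wishart}\big(2K,(\psi L_K)^{-1}\big), &\psi&\sim\mathrm{Uniform}(0,1),\\
\sigma^2&\sim\text{inv-Gamma}(a_0,b_0).
\end{aligned}\tag{1}
$$
Here $L_K=\mathrm{diag}(1^{-\alpha},\dots,K^{-\alpha})$ for a fixed $\alpha\ge0$. The covariance function $\kappa$ has coefficient matrix $\Sigma=U\Phi U'$. This is the low rank model of Suarez and Ghosal (2017), with their default degrees of freedom, for centered data. We have added the scale $\psi$, and we allow $U$ to be random.

### 3.2 Priors for the Principal Subspace

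Let $U_K$ consist of the first $K$ columns of the identity. All Poisson laws below have fixed parameters. In each construction, $\Sigma$ vanishes outside its leading $J\times J$ block.

* **Fixed subspace, $\Pi_{\rm fix}$.** Let $K$ be Poisson truncated to $\{1,\dots,N\}$, and put $U=U_K$ and $J=K$. This is the subspace used by Suarez and Ghosal when their center matrix is diagonal in the basis with decreasing entries.

* **Uniform subspace, $\Pi_{\rm unif}$.** Let $J$ be Poisson truncated to $\{1,\dots,N\}$ and $K$ be Poisson truncated to $\{1,\dots,J\}$. Let $U$ be uniform among the orthonormal $K$-frames in the first $J$ coordinates.

* **Rotated subspace, $\Pi_{\rm rot}$.** Draw $K$ as under $\Pi_{\rm fix}$, draw $\ell\ge0$ with probability $2^{-\ell-1}$, and put $U=O_\ell\cdots O_1U_K$. The rotations are independent copies of $\exp(\sqrt\rho\,G_j)$, where $\rho\sim\mathrm{Uniform}(0,1)$ and $j\in\{1,\dots,N\}$ has probabilities proportional to $2^{-j}$. The matrix $G_j$ is skew-symmetric, has independent $N(0,1)$ entries above the diagonal of its leading $j\times j$ block, and vanishes outside that block. We let $J$ be the largest of $K$ and the indices $j$ drawn.

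### 3.3 The Likelihood

The functions $h_1,\dots,h_T$ are orthonormal for the empirical inner product on $\mathcal T$. Put
$$Z_{ij}=T^{-1}\sum_{t\in\mathcal T}Y_i(t)h_j(t),\qquad \tau=\sigma^2/T,\qquad \tau_0=\sigma_0^2/T,\qquad \Gamma=\Sigma+\tau I_N,\qquad\Omega=\Gamma^{-1}.$$
Under (1), the vector $Z_i\in\mathbb R^T$ has covariance $\Gamma\oplus\tau I_{T-N}$.

Let $S$ be the sample second-moment matrix of the first $N$ coordinates, and let $\Gamma_0=\mathrm E_0S$. Let $\hat\tau$ be the mean square of the other $T-N$ coordinates. For $N<n$, the likelihood is proportional to $e^{-D}$, where
$$D=\frac n2\Big\{\sum_{j=1}^N\omega(x_j)+(T-N)\,\omega(\hat\tau/\tau)\Big\}\ge0,\qquad\omega(x)=x-1-\log x,\tag{2}$$
and $x_1,\dots,x_N$ are the eigenvalues of $\Omega S$.

## 4 Asymptotic Results

**Theorem 1.** *Let $s>1$, and suppose that*
$$nN^{-2s}\to0,\qquad N^2\log n=o(n\wedge T^2).\tag{3}$$
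*Let the prior be $\Pi_{\rm rot}$, or $\Pi_{\rm unif}$ with $J$ held fixed at $N$. Then, uniformly over $\kappa_0\in\mathcal K_s(R)$,*
$$\mathcal W\Big(\mathcal L\big(\sqrt n(\kappa-\tilde\kappa_n)\mid Y\big),\ \mathcal L(\mathbb G_{\kappa_0})\Big)\to0\quad\text{in probability.}\tag{4}$$

A truncation satisfying (3) exists if and only if $T\gg n^{1/(2s)}\sqrt{\log n}$. The single choice $N=\lfloor(\sqrt n\wedge T)/\log n\rfloor$ satisfies (3) for every $s>1$ such that $T\gg n^{1/(2s)}\log n$.

Let $\theta(\kappa)$ be any one of $\kappa$, $\lambda_k(\kappa)$ and $P_k(\kappa)$, and let $\bar\theta$ be its posterior mean. The *credible ball* of level $1-\gamma$ is centered at $\bar\theta$. Its radius $r_n$ is the posterior $(1-\gamma)$-quantile of $\|\theta(\kappa)-\bar\theta\|_F$.

**Corollary 1.** *Suppose (4) holds uniformly over $\mathcal K_s(R)$. Fix $k\ge1$, $g>0$ and $\gamma\in(0,1)$. Then, uniformly over $\mathcal K_s(R;k,g)$:*

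1. *$\sqrt n\,(\bar\theta-\theta(\tilde\kappa_n))\to0$ in probability;*
2. *$\sqrt n\,r_n$ differs by $o_P(1)$ from the $(1-\gamma)$-quantile of $\|\theta'_{\kappa_0}(\mathbb G_{\kappa_0})\|_F$, where $\theta'_{\kappa_0}$ is the derivative of $\theta$ at $\kappa_0$;*
3. *the credible ball contains $\theta(\kappa_0)$ with probability tending to $1-\gamma$.*

Thus neither the noise, nor the grid, nor model selection has any first-order effect.

No prior can satisfy (4) uniformly when $T=O(n^{1/(2s)})$. This follows from a standard two-point argument (compare Holzmann and Wilk, 2026). Let $\eta=(T+1)^{-s}$ and $\phi_\pm=\sqrt{1-\eta^2}\,h_1\pm\eta h_{T+1}$. For small $c_0$, the kernels $\kappa_\pm=c_0\phi_\pm\otimes\phi_\pm+\frac{c_0}2h_2\otimes h_2$ lie in $\mathcal K_s(R)$. They give the same law to the data, because $h_{T+1}$ vanishes on $\mathcal T$. By (4), the two sequences $\sqrt n(\bar\kappa-\kappa_\pm)$, with $\bar\kappa$ the posterior mean, would have the same limit law. This is impossible, since they differ by a deterministic vector whose norm is bounded away from zero.

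The next theorem gives the threshold for the two standard constructions when $J$ is selected by the posterior.

**Theorem 2.** *Let $s>1$, and let the prior be $\Pi_{\rm fix}$ or $\Pi_{\rm unif}$.*

*(i) If $nN^{-2s}\to0$ and $N^2\log n=o(n\wedge T)$, then (4) holds uniformly over $\mathcal K_s(R)$. Such an $N$ exists whenever $T\gg n^{1/s}\log n$.*

*(ii) Suppose $n^{1/(2s)}\le T=o(n^{1/s}\log n)$. Let $N<T$ be any sequence tending to infinity, and let $\gamma\in(0,1)$. Then there are $g,c>0$ and a sequence of truths in $\mathcal K_s(R;1,g)$ along which, with probability tending to one, the credible ball for $P_1$ misses $P_1(\kappa_0)$ and*
$$\|\bar P_1-P_1(\kappa_0)\|_F\ \ge\ c\,(nT/\log n)^{-s/(2s+2)}\ \gg\ n^{-1/2}.$$

A dependence of the cost of smoothing on the rank appears in the minimax rates of Koltchinskii et al. (2015). Limits on posterior adaptation in losses not matched to the likelihood were studied by Hoffmann et al. (2015). In part (ii), the failure concerns a single well-separated eigenfunction. It occurs in a range of $T$ where, apart from logarithmic factors at its lower end, Theorem 1 gives exact inference.

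### 4.1 Proofs

We use the following bound (Vershynin, 2018, Theorem 4.6.1). If $\hat V$ is the second-moment matrix of $n$ independent $N_p(0,V)$ vectors and $p+x\le n$, then
$$\Pr\Big(\|V^{-1/2}\hat VV^{-1/2}-I\|>C\sqrt{(p+x)/n}\Big)\le2e^{-x}.\tag{5}$$
Call the data *regular* if
$$\Gamma_0\succeq\tau_0I,\qquad\operatorname{tr}\Gamma_0\le C,\qquad\|\Gamma_0^{-1/2}S\Gamma_0^{-1/2}-I\|+|\hat\tau/\tau_0-1|\le C\sqrt{N/n}.$$
The first lemma deals with discretization.

**Lemma 1.** *Suppose $N=o(n\wedge T)$ and $nN^{-2s}\to0$. Uniformly over $\mathcal K_s(R)$, the data are regular with probability tending to one, and*
$$\sqrt n\,\|S-\hat\tau I_N-\tilde\kappa_n\|_F=o_P(1),\qquad\mathcal W\big(\mathcal L(\mathbb G_{\Gamma_0}),\mathcal L(\mathbb G_{\kappa_0})\big)\to0.$$

*Proof.* We drop the index $i$. On the grid, each $h_a$ either vanishes or equals $w_ah_{j(a)}$ with $j(a)\le T$ and $|w_a|\le\sqrt2$. For $a\le T$ we have $j(a)=a$ and $w_a=1$. Each $j$ has at most one preimage in each block $(pT,(p+1)T]$. Hence
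$$Z_j=\sum_{a:\,j(a)=j}w_a\langle X,h_a\rangle+e_j,$$
where the $e_j$ are independent $N(0,\tau_0)$ variables. For each pair $(j,k)$,
$$\sum_{j(a)=j,\ j(b)=k,\ a\vee b>T}(a\vee b)^{-2s}\le T^{-2s}\sum_{p\ge1}(2p+1)p^{-2s}\lesssim T^{-2s}.$$
By the Cauchy–Schwarz inequality, the terms with index above $T$ therefore change the covariance matrix of $Z$ by $O(T^{-s})$ in Frobenius norm. Their variances sum over $j\le T$ to $O(T^{1/2-s})$. Also $\sum_{a>N}\kappa_{0,aa}\lesssim N^{1/2-s}$. With $\xi=\sum_{j\le N}Z_jh_j$, we obtain
$$\|\Gamma_0-\tau_0I_N-\kappa_0\|_F\lesssim N^{-s},\qquad \mathrm E\|\xi-X\|^2\lesssim N^{1/2-s}+N/T,\qquad|\mathrm E\hat\tau-\tau_0|\lesssim N^{1/2-s}/T.$$
The covariance matrix of $Z$ has bounded trace, so $\operatorname{Var}\hat\tau\lesssim1/(nT^2)$. Thus $\hat\tau/\tau_0-1=o_P(\sqrt{N/n})$, and (5) gives regularity. On the regular event, $\sqrt n\|(\hat\tau-\tau_0)I_N\|_F\lesssim N/T$.

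By the equivalence of Gaussian moments,
$$\mathrm E\|\xi\otimes\xi-X\otimes X\|_F^2\le\mathrm E\big[\|\xi-X\|^2(\|\xi\|+\|X\|)^2\big]\lesssim\mathrm E\|\xi-X\|^2\to0.\tag{6}$$
The left side bounds $n\mathrm E\|(S-\Gamma_0)-(\tilde\kappa_n-\kappa_0)\|_F^2$. It also bounds $\mathrm E\|\mathbb G_{\Gamma_0}-\mathbb G_{\kappa_0}\|_F^2$ when these two Gaussian elements are given the joint covariance of $(\xi\otimes\xi,X\otimes X)$. Both assertions follow. □

Next we bound the prior mass. Put $\epsilon_n=1/(nT^2)$.

**Lemma 2.** *Let $\Pi$ be one of the three priors and let $m\le N$. The prior $\Pi_{\rm unif}$ with $J=N$ is also allowed if $m=N$.*

*(i) Let $\Sigma^*\succeq0$ vanish outside its leading $m\times m$ block, with $\|\Sigma^*\|\lesssim1$, and let $\tau^*\asymp1/T$. Then*
$$\Pi\big(\|\Sigma-\Sigma^*\|\le3\epsilon_n,\ |\tau/\tau^*-1|\le\epsilon_n\big)\ge e^{-Cm^2\log n}.$$

*(ii) Suppose the data are regular, $N=o(n)$, and $\Gamma_0-\tau_0I$ vanishes outside its leading $m\times m$ block. Then $\int e^{-D}d\Pi\ge e^{-CN^2-Cm^2\log n}$.*

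*Proof.* With prior probability at least $e^{-Cm\log n}$, the following all hold: $K=m$, the columns of $U$ span the first $m$ coordinates, $\psi\in[\epsilon_n/2,\epsilon_n]$, and $|\tau/\tau^*-1|\le\epsilon_n$. Given this, consider the matrices
$$\Phi=U'\Sigma^*U+2\epsilon_nI+E,\qquad\max_{j,k}|E_{jk}|\le\epsilon_n/m.$$
They satisfy $\epsilon_nI\preceq\Phi\preceq CI$ and $\|\Sigma-\Sigma^*\|\le3\epsilon_n$. Their volume is $(2\epsilon_n/m)^{m(m+1)/2}$. The prior density of $\Phi$ is
$$\frac{\det(\psi L_m)^m}{2^{m^2}\Gamma_m(m)}\,(\det\Phi)^{-(3m+1)/2}\exp\{-\tfrac\psi2\operatorname{tr}(L_m\Phi^{-1})\},\tag{7}$$
where $\Gamma_m$ is the multivariate gamma function. On this set it is at least $e^{-Cm^2\log n}$. This proves (i).

For (ii), take $\Sigma^*=\Gamma_0-\tau_0I$ and $\tau^*=\hat\tau$. On the set in (i), $\|\Gamma-\Gamma_0\|\lesssim\tau_0\sqrt{N/n}$. Hence $\max_j|x_j-1|\lesssim\sqrt{N/n}$, and $D\lesssim N^2$. □

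The next lemma is the main step. It reduces Gaussian approximation to a bound on the commutator
$$B=\Omega S-S\Omega.$$
The proof combines integration by parts in the manner of Haff (1979) with the generator form of Stein's method (Barbour, 1990). Ley et al. (2017) used Stein's method to compare one-dimensional posteriors.

**Lemma 3.** *Consider (1) with an arbitrary prior on $(K,U)$ and $N\le T/2$. Let $d=d_n$ satisfy $d\ge N^2$ and $\log n\ll d\ll n$. Suppose the data are regular and $\int e^{-D}d\Pi\ge e^{-d}$. Then*
$$\mathcal W\Big(\mathcal L\big(\sqrt n(\Sigma-S+\hat\tau I)\mid Y\big),\mathcal L(\mathbb G_{\Gamma_0})\Big)\lesssim\Big(\frac dn\Big)^{1/4}+\Big(\frac NT\Big)^{1/2}+\frac{\sqrt d}T+\zeta,$$
*where*
$$\zeta=\frac{\sqrt n}T\,\mathrm E\big[\mathbf 1\{D\le2d\}\,\|B\|_F\mid Y\big].$$
*Moreover, $\zeta\lesssim\sqrt{d/T}$.*

*Proof.* Expectations are under the posterior unless they involve $\mathbb G=\mathbb G_{\Gamma_0}$.

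*Step 1: localization.* Let $\mathcal G=\{D\le2d\}$. Since $d/n\to0$, on $\mathcal G$ all the $x_j$ and $\hat\tau/\tau$ lie in $[1/2,2]$. On that interval $\omega(x)\ge(x-1)^2/4$. So on $\mathcal G$,
$$n\sum_j(x_j-1)^2+nT(\hat\tau/\tau-1)^2\lesssim d,\qquad\tau\asymp1/T,\qquad\operatorname{tr}\Gamma\lesssim1.\tag{8}$$
With regularity, this gives $\|\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I\|\lesssim\sqrt{d/n}$. Therefore, on $\mathcal G$,
$$\|\Sigma-\Gamma_0\|_1\le\|\Gamma-\Gamma_0\|_1+N\tau\lesssim\sqrt{d/n}+N/T.\tag{9}$$

Since $1/x\le e^{1+\omega(x)}$, we have $\|\Gamma\|\lesssim e^{2D/n}$ everywhere. Consequently
$$\mathrm E\big[\mathbf 1_{\mathcal G^c}(1+\|\Gamma\|)^2\big]\lesssim e^de^{-2d(1-4/n)}\le e^{-d/2}.$$
Each quantity integrated in the final bounds below is at most $n^C(1+\|\Gamma\|)^2$. The contribution of $\mathcal G^c$ is thus smaller than every power of $1/n$, and we omit it.

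*Step 2: an exact identity.* Condition on $(K,U,\psi,\tau)$, and let $\pi$ be the posterior density of $\Phi$. Put
$$\Delta=\sqrt n(\Gamma-S),\qquad W=\Sigma\Omega=I-\tau\Omega.$$
The matrix $W$ is symmetric and $0\preceq W\preceq I$.

For a symmetric $N\times N$ matrix $A$, consider the vector field $v_A(\Phi)=\Phi U'AU\Phi$. It moves $\Sigma$ in the direction $\Sigma A\Sigma$, and its divergence is $(K+1)\langle A,\Sigma\rangle$. The gradient of $D$ with respect to $\Sigma$ is $\frac n2\Omega(\Gamma-S)\Omega$. Using (7) with $m=K$, we get
$$\frac{\operatorname{div}(\pi v_A)}\pi=\frac12\Big\langle A,\ -\sqrt n\,W\Delta W+\psi UL_KU'-(K-1)\Sigma\Big\rangle.$$

Let $F$ be a smooth function on symmetric matrices with bounded first and second derivatives. Then
$$\int\operatorname{div}\big(\langle A,\nabla F(\Delta)\rangle\,\pi v_A\big)\,d\Phi=0.$$
Indeed, $\pi$ vanishes to all orders on the boundary of the cone. At infinity it is at most the prior density times a multiple of $(1+\|\Phi\|)^{-n/2}$.

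Sum this identity over an orthonormal basis of matrices $A$, and then average over $(K,U,\psi,\tau)$. The result is
$$\mathrm E\big[\operatorname{tr}\{\mathcal C_\Sigma\nabla^2F(\Delta)\}-\langle\Delta,\nabla F(\Delta)\rangle\big]=-\mathrm E\langle\mathcal R,\nabla F(\Delta)\rangle,\tag{10}$$
where
$$\mathcal R=\Delta-W\Delta W+n^{-1/2}\{\psi UL_KU'-(K-1)\Sigma\}.$$

*Step 3: Stein's method.* Let $f$ be smooth, with $\|\nabla f\|_F\le1$ and with Hessian of operator norm at most $1/u$. The function
$$F(z)=-\int_0^\infty\big\{\mathrm Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,\mathbb G)-\mathrm Ef(\mathbb G)\big\}\,dt$$
solves
$$\operatorname{tr}\{\mathcal C_{\Gamma_0}\nabla^2F(z)\}-\langle z,\nabla F(z)\rangle=f(z)-\mathrm Ef(\mathbb G).$$
It satisfies $\|\nabla F\|_F\le1$ and $\|\nabla^2F\|\le1/(2u)$. By (10),
$$|\mathrm Ef(\Delta)-\mathrm Ef(\mathbb G)|\le\mathrm E\|\mathcal R\|_F+(2u)^{-1}\mathrm E\|\mathcal C_\Sigma-\mathcal C_{\Gamma_0}\|_1.$$

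On a Euclidean space of any dimension, a bounded 1-Lipschitz function is uniformly within $2u$ of such an $f$. This follows from the inf-sup convolution of Lasry and Lions (1986), followed by mollification. Also, $\mathcal C_\Sigma$ is the restriction of $2\Sigma\otimes\Sigma$ to symmetric matrices, so
$$\|\mathcal C_\Sigma-\mathcal C_{\Gamma_0}\|_1\le2\|\Sigma-\Gamma_0\|_1(\operatorname{tr}\Sigma+\operatorname{tr}\Gamma_0).$$
Using (9) and optimizing over $u$ gives
$$\mathcal W\big(\mathcal L(\Delta\mid Y),\mathcal L(\mathbb G)\big)\lesssim\mathrm E\|\mathcal R\|_F+(d/n)^{1/4}+(N/T)^{1/2}.$$

*Step 4: the remainder.* Write $\Delta-W\Delta W=(I-W)\Delta+W\Delta(I-W)$. Since $(I-W)\Delta=\tau\sqrt n(I-\Omega S)$, this has Frobenius norm at most $2\tau\sqrt n\|I-\Omega S\|_F$.

Every square matrix $A$ satisfies $\|A\|_F^2=\operatorname{tr}A^2+\frac12\|A-A'\|_F^2$. Hence
$$\|I-\Omega S\|_F^2=\sum_j(1-x_j)^2+\tfrac12\|B\|_F^2.$$
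By (8), it follows that $\mathrm E\|\mathcal R\|_F\lesssim\sqrt d/T+\zeta+N/\sqrt n$, and $N/\sqrt n\le\sqrt{d/n}$. Again by (8), on $\mathcal G$,
$$\|\sqrt n(\Sigma-S+\hat\tau I)-\Delta\|_F=\sqrt{nN}\,|\tau-\hat\tau|\lesssim\sqrt d/T.$$
This proves the main bound.

Finally, $I-\Omega S=\Omega^{1/2}(I-\Omega^{1/2}S\Omega^{1/2})\Gamma^{1/2}$. On $\mathcal G$ this gives $\|B\|_F\le2\|I-\Omega S\|_F\lesssim\sqrt{Td/n}$, so $\zeta\lesssim\sqrt{d/T}$. □

The commutator $B$ is proportional to the score for rotations of $\Sigma$. It cannot be large under a prior that dominates a slightly rotated copy of itself. This property plays the role of superharmonicity in Stein (1981), and of the change-of-variables condition in Castillo and Rousseau (2015).

**Lemma 4.** *In Lemma 3, let the prior be $\Pi_{\rm rot}$, or $\Pi_{\rm unif}$ with $J=N$. Then $\zeta^2\lesssim(N+\log n)/T$.*

*Proof.* Let $A$ be skew-symmetric. The function $t\mapsto\operatorname{tr}(\Omega e^{-tA}Se^{tA})$ has derivative $-\langle B,A\rangle$ at zero. Its second derivative is at most $4\|\Omega\|\,\|A\|^2\operatorname{tr}S$. Hence there is a constant $c_1\ge1$ such that, on $\mathcal G$,
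$$D(e^A\Sigma e^{-A},\tau)-D(\Sigma,\tau)\le-\tfrac n2\langle B,A\rangle+c_1nT\|A\|^2.$$

Put $\rho_n=1/(32c_1nT)$. Let $Q$ be the Markov kernel that leaves $\tau$ unchanged and rotates $\Sigma$ by $\exp(\sqrt\rho\,G_N)$, with $\rho\sim\mathrm{Uniform}(\rho_n,2\rho_n)$. The density of $G_N$ is proportional to $e^{-\|G\|_F^2/4}$, and $\mathrm E\|G_N\|^2\lesssim N$. For each such $\rho$, completing the square and applying Jensen's inequality give
$$
\begin{aligned}
\mathrm E_G\exp\big\{\tfrac{n\sqrt\rho}2\langle B,G_N\rangle-c_1nT\rho\|G_N\|^2\big\}
&=e^{n^2\rho\|B\|_F^2/4}\,\mathrm E_G\exp\big\{-c_1nT\rho\|G_N+n\sqrt\rho B\|^2\big\}\\
&\ge\exp\big\{n^2\rho\|B\|_F^2/8-CN\big\}.
\end{aligned}
$$
The last step uses $2c_1nT\rho\le1/8$. Thus, for some $c>0$,
$$Qe^{-D}\ge e^{-D}\exp\{cn\|B\|_F^2/T-CN\}\quad\text{on }\mathcal G.\tag{11}$$

Let $Q_1$ be the kernel of one rotation in the definition of $\Pi_{\rm rot}$. As laws of $(\Sigma,\tau)$,
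$$\Pi_{\rm rot}=\sum_{\ell\ge0}2^{-\ell-1}\Pi_{\rm fix}Q_1^\ell,$$
so $\Pi_{\rm rot}Q_1\le2\Pi_{\rm rot}$. Also $Q_1\ge2^{-N}\rho_nQ$. Therefore
$$\Pi Q\le2^{N+1}\rho_n^{-1}\,\Pi.\tag{12}$$
For $\Pi_{\rm unif}$ with $J=N$ we have $\Pi Q=\Pi$, so (12) holds as well.

Integrate (11) against $\Pi$, apply (12), and divide by $\int e^{-D}d\Pi$. This gives
$$\mathrm E\big[\exp\{\mathbf 1_{\mathcal G}\,cn\|B\|_F^2/T\}\mid Y\big]\le1+e^{CN}\rho_n^{-1}.$$
By Jensen's inequality, $\zeta^2\le nT^{-2}\,\mathrm E[\mathbf 1_{\mathcal G}\|B\|_F^2\mid Y]\lesssim(N+\log n)/T$. □

*Proof of Theorem 1 and Theorem 2(i).* By Lemma 1 and Lemma 2(ii) with $m=N$, the hypotheses of Lemma 3 hold with $d=CN^2\log n$, with probability tending to one. The first three terms in its bound tend to zero. In Theorem 1, $\zeta\to0$ by Lemma 4, since $\log n\ll N\ll T$. In Theorem 2(i), $\zeta\lesssim\sqrt{d/T}\to0$. Lemma 1 then allows us to replace $S-\hat\tau I$ by $\tilde\kappa_n$ and $\mathbb G_{\Gamma_0}$ by $\mathbb G_{\kappa_0}$. □

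*Proof of Corollary 1.* The class is compact in the Hilbert–Schmidt norm, and the tails of its diagonals are uniformly summable. So we may assume that $\kappa_0=\kappa_{0,n}$ converges in trace norm to some $\kappa_\infty$ in the class. By the Powers–Størmer inequality $\|\kappa_0^{1/2}-\kappa_\infty^{1/2}\|_F^2\le\|\kappa_0-\kappa_\infty\|_1$, the corresponding processes can be coupled so that their mean squared distance tends to zero. As in (6), both $\mathbb G_{\kappa_0}$ and $\sqrt n(\tilde\kappa_n-\kappa_0)$ then converge in law to $\mathbb G_{\kappa_\infty}$.

Standard perturbation bounds (Hsing and Eubank, 2015, Section 5.1) give
$$\|\theta(\kappa)-\theta(\kappa_0)-\theta'_{\kappa_0}(\kappa-\kappa_0)\|_F\le C_g\min\{\|\kappa-\kappa_0\|_F,\|\kappa-\kappa_0\|_F^2\},$$
and $\theta'_{\kappa_0}\to\theta'_{\kappa_\infty}$. The map $y\mapsto\min(y,y^2/\sqrt n)$ is 2-Lipschitz on $[0,\infty)$. Hence, by (4), the posterior mean of $\sqrt n$ times this remainder is $o_P(1)$.

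It follows that the posterior law of $\sqrt n(\theta(\kappa)-\theta(\tilde\kappa_n))$ converges in $\mathcal W$, in probability, to the law of $\mathbb H=\theta'_{\kappa_\infty}(\mathbb G_{\kappa_\infty})$. Since $\mathbb H$ is centered, the first claim follows. The sampling law of $\sqrt n(\theta(\tilde\kappa_n)-\theta(\kappa_0))$ has the same limit.

Because $\lambda_k\ge g$ and $\lambda_2\ge g$, the Gaussian element $\mathbb H$ is not zero. So $\|\mathbb H\|_F$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. The other two claims follow. □

*Proof of Theorem 2(ii).* Let $M\ge4$ be a large integer, chosen below. Unsubscripted constants and $C_1,C_2$ do not depend on $M$. Put
$$m=\big\lfloor c_M(nT/\log n)^{1/(2s+2)}\big\rfloor,\qquad q=Mm,\qquad\eta^2=\frac{\sqrt M\,m^2\log n}{nT},$$
where $c_M\le1$ is small enough that $\eta\le(q+1)^{-s}$. The assumptions on $T$ give
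$$m\le n^{1/(2s)},\qquad m/T\le n^{-1/(4s(s+1))},\qquad\eta\asymp_M(nT/\log n)^{-s/(2s+2)},\qquad n^{-1}\ll\eta^2\ll n^{-1/2}.$$

Let $\phi=\sqrt{1-\eta^2}\,h_1+\eta h_{q+1}$, and take
$$\kappa_0=c_0\,\phi\otimes\phi+\frac{c_0}2\,h_2\otimes h_2+\lambda\sum_{m<j\le2m}h_j\otimes h_j.$$
Here $c_0=R(4+2\cdot4^s)^{-1/2}$. We set $\lambda=c_0m^{-s-1/2}$ if $N>q$, and $\lambda=0$ otherwise. Then $\kappa_0\in\mathcal K_s(R;1,c_0/2)$. Since $q+1<T$, the true covariance of $Z_i$ is $V_0=\kappa_0+\tau_0I_T$.

*Step 1: the posterior does not go beyond $q$ basis functions.* We show that, with probability tending to one,
$$\Pi(J>q\mid Y)\le e^{-d},\qquad d=C_1\sqrt M\,m^2\log n.\tag{13}$$
We may assume $N>q$.

Apply Lemma 2(i) with $\tau^*=\tau_0$ and with $\Sigma^*$ equal to $\kappa_0$ at $\eta=0$. This matrix is supported on $2m$ coordinates. On the resulting set, the model covariance $V$ of $Z_i$ satisfies
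$$\|V^{-1/2}V_0V^{-1/2}-I\|_F^2\lesssim T\eta^2=\sqrt M\,m^2\log n/n\to0.$$
For Gaussian laws, a multiple of this quantity bounds the mean and the second moment of the log likelihood ratio of one observation.

Lemma 8.1 of Ghosal et al. (2000) says that if both are at most $\epsilon^2$ on a set $\mathcal B$, then the integrated likelihood ratio is at least $\Pi(\mathcal B)e^{-2n\epsilon^2}$, with probability at least $1-1/(n\epsilon^2)$. Thus, for a suitable $C_1$, the denominator $\int(p_V^n/p_0^n)\,d\Pi$ is at least $e^{-d}$ with probability tending to one.

Let $w=\{m+1,\dots,q\}$. Let $\mathcal A$ be the event that the sample second-moment matrix of the coordinates $w\cup\{T\}$ is within $r=C\sqrt{d/n}$ of the corresponding block of $V_0$, in the relative norm of (5). Choose $C$ so that (5) applies with $x=4d$. Then $\Pr_0(\mathcal A)\to1$.

If $\Pr_V(\mathcal A)>2e^{-4d}$, then $\mathcal A$ meets the analogous event for $V$. This forces
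$$(1-3r)V_0\preceq V\preceq(1+3r)V_0\quad\text{on }w\cup\{T\}.$$
Since $N<T$, we have $V_{TT}=\tau$, so $|\tau-\tau_0|\le3r\tau_0$. Let $\Sigma_w$ be the block of $\Sigma$ on $w$, and let $P^*$ project onto the first $m$ coordinates of $w$. Then
$$\|\Sigma_w-\lambda P^*\|\le3r(\lambda+2\tau_0)\le\lambda n^{-c_2},\tag{14}$$
where $c_2>0$ depends only on $s$. Here we used $r\lesssim_M n^{-(s-1)/(2s)}\sqrt{\log n}$ and $r\tau_0/\lambda\lesssim_M\sqrt{m/T}$.

We now bound the prior probability of (14) given $J>q$. Put $\Lambda=I$ under $\Pi_{\rm unif}$, and $\Lambda=\mathrm{diag}(j^{\alpha/2}:j\in w)$ under $\Pi_{\rm fix}$. In both cases the law of $\Lambda\Sigma_w\Lambda$ is orthogonally invariant. So its leading $m$-dimensional eigenspace, whenever it is unique, is uniformly distributed.

Under (14), this eigenspace is unique. By the Davis–Kahan theorem, its projector $\tilde P$ satisfies
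$$\|\tilde P-P^*\|\le2M^\alpha n^{-c_2}\le u:=n^{-c_2/2}/3.$$

Represent a uniform subspace as the column span of a standard Gaussian $(M-1)m\times m$ matrix $\Upsilon$. The last inequality implies $\|(I-P^*)\Upsilon\|_F\le u\|\Upsilon\|_F$. This in turn implies $\chi^2_a\le2u^2\chi^2_b$ for independent chi-squared variables with $a=(M-2)m^2$ and $b=m^2\le a$. By Markov's inequality, the probability of this event is at most
$$\mathrm Ee^{-\chi_a^2/(8u^2)}\,\mathrm Ee^{\chi_b^2/4}\le(8u^2)^{a/2}\le\exp\{-\tfrac{c_2}2(M-2)m^2\log n\}.$$
This is at most $e^{-4d}$ once $c_2(M-2)\ge8C_1\sqrt M$. Consequently
$$\mathrm E_0\Big[\mathbf 1_{\mathcal A}\int_{J>q}\frac{p_V^n}{p_0^n}\,d\Pi\Big]=\int_{J>q}\Pr\nolimits_V(\mathcal A)\,d\Pi\le3e^{-4d}.$$
Markov's inequality and the bound on the denominator give (13).

*Step 2: the posterior is tightly concentrated at the wrong point.* Conditioning either prior on $J\le q$ gives the same prior with truncation $N'=N\wedge q$. Define $S$, $\hat\tau$ and $\Gamma_0$ with this truncation.

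The matrix $\Sigma_0=\Gamma_0-\tau_0I$ is diagonal and supported on at most $2m$ coordinates. Its leading projector is $h_1\otimes h_1$, with eigenvalue gap at least $c_0/4$. Also $\hat\tau/\tau_0-1=O_P(\eta^2+n^{-1/2})$. Since $N'\to\infty$, the data are regular with probability tending to one.

For large $n$ we have $q^2\le m^2\log n$. So Lemma 2(ii) verifies the hypotheses of Lemma 3 with $d'=C_2m^2\log n$ in place of $d$. Moreover $\|S-\hat\tau I-\Sigma_0\|_F=O_P(n^{-1/2})$. Lemma 3, with its general bound on $\zeta$, gives
$$\mathrm E\big[\|\Sigma-\Sigma_0\|_F\mid Y,J\le q\big]\le C\sqrt{d'/(nT)}+O_P(n^{-1/2})\le CM^{-1/4}\eta+o_P(\eta).$$

Fix $\delta>0$ with $\delta(1+2/\gamma)<\sqrt2-1$. The map $P_1$ is bounded, and it is Lipschitz at $\Sigma_0$. By (13), for $M$ large enough,
$$\mathrm E\big[\|P_1(\kappa)-h_1\otimes h_1\|_F\mid Y\big]\le\delta\eta$$
with probability tending to one. On this event, the center of the credible ball is within $\delta\eta$ of $h_1\otimes h_1$. By Markov's inequality, its radius is at most $2\delta\eta/\gamma$. But $\|P_1(\kappa_0)-h_1\otimes h_1\|_F=\sqrt2\,\eta$. So the whole ball is at distance more than $\eta$ from $P_1(\kappa_0)$. □

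## 5 Discussion

The prior $\Pi_{\rm rot}$ still selects small models when they suffice. Suppose $\kappa_0$ is fixed and involves finitely many basis functions. The argument used for the denominator in (13) bounds the integrated likelihood ratio below by $n^{-C}$, and the prior on $J$ has exponential tails. Hence the posterior concentrates on $J\le C\log n$, however large $N$ is. A simpler valid option, also covered by Theorem 1, is to select only $K$, with a uniform subspace in a fixed basis of size $N$.

The assumption of a zero mean can be removed. A flat prior on the mean vector over the grid replaces the data by $n-1$ orthonormal contrasts, which follow the model studied here. The results then hold with $\tilde\kappa_n$ replaced by the centered sample covariance.

Several limitations remain. A factor $\sqrt{\log n}$ separates Theorem 1 from the lower bound, and we do not know whether it is needed for these priors. Theorem 2(ii) is a worst-case statement, with truths depending on $n$, and it concerns priors with the scale hyperparameter $\psi$. We have not treated irregular designs, supremum-norm bands or consistency of $K$ for the rank. Given $U$, model (1) retains its conditional conjugacy, but we have not studied samplers for the rotations or finite-sample performance.
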